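# A Cube-Root Minimax Rate for Binary Covariate Effects in Gaussian Matrix Completion with Informative Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a covariate effect can be estimated when the intercepts form a matrix of rank $r$ and each response is observed with a probability that is an unknown function of its own value. We treat the Gaussian linear model with comparable matrix dimensions, observation probabilities of a common order, and $p$ independent Bernoulli covariates, of which a bounded number are active. Let $N$ be the order of the number of observed entries and $D$ that of the number per row. Assume that $(\log p)^2=o(N)$, that $D$ grows polynomially with the dimension, and that $r$ exceeds a constant but is at most $D^{2-\epsilon}$ and a small fraction of the dimension. We show that the minimax rate is

$$\sqrt{\log p/N}+\min\{r/D,\ (r/D^2)^{1/3}\}.$$

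This holds up to constants if $r$ is bounded or $r\ge D^{1/2+\epsilon}$, and up to a factor $\log^2 r$ otherwise. The second term is absent when the missingness mechanism is known. The cube root is attained by using four-cycles of observed entries as instruments, which works even when $r$ is much larger than $D$.

**keywords:** matrix completion, informative missingness, minimax lower bound, weak factors, four-cycles

## 1. Motivation and Introduction

Suppose that a review site wants to know how much a coupon changes the score that customer $i$ gives to restaurant $j$. Coupons are handed out at random. A score is recorded only if the customer chooses to post it, and this choice depends on the score.

Jin, Ma and Jiang (2022) describe such data by an $n\times m$ intercept matrix $\Theta$ of rank $r$, a sparse covariate effect $\beta$, and an unspecified missingness mechanism. Their Theorem 1 bounds the error for $\beta$ by an expression that contains $\{\log\max(p,mn)/(mn)\}^{1/4}$ and does not involve $r$ explicitly. With randomized covariates, one may hope to improve this to the parametric rate for every rank. That is possible when the mechanism is known. We show that it is impossible when the mechanism is unknown.

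We work with the Gaussian linear model and the Bernoulli design used in their first simulation, under the conditions of Section 3.2. If each row has about $D$ observed entries, the cost of not knowing the mechanism is

$$\psi=\min\left\{\frac rD,\ \Big(\frac r{D^2}\Big)^{1/3}\right\}, \tag{1}$$

up to a factor of at most $\log^2 r$. The first branch is the usual mean squared error of matrix completion. The second branch takes over at $r=\sqrt D$. It still tends to zero for $D\ll r\ll D^2$, where $\Theta$ has far more free parameters than there are observed responses.

Section 2 explains the obstruction and constructs the estimators. Section 3 states the lower and upper bounds. Section 4 discusses earlier work and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

Independently over $1\le i\le n$ and $1\le j\le m$, let

$$Y_{ij}=\Theta_{ij}+\beta^{\rm T}X_{ij}+\varepsilon_{ij},\qquad \Pr(R_{ij}=1\mid Y_{ij},X_{ij})=\pi(Y_{ij}). \tag{2}$$

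The $p$ coordinates of $X_{ij}$ are independent Bernoulli$(q)$ variables, and $\varepsilon_{ij}\sim N(0,1)$ is independent of them. We observe $(X_{ij},R_{ij},R_{ij}Y_{ij})$. The entries of $\Theta$ and $\beta$ lie in $[-a,a]$, and $\pi$ is of order $\rho$. Put

$$d=\sqrt{mn},\qquad D=\rho d,\qquad N=\rho mn.$$

Let $\phi_v$ be the $N(0,v)$ density and $\phi=\phi_1$. We write ${\rm av}$ for the average of the entries of a matrix and $\circ$ for the entrywise product. In this section $p=1$. Appendix D reduces the general case to this one.

**The obstruction.** For $\beta=1+\tau^2$ and both values $x=\pm1/2$ of a centered binary covariate,

$$\rho\sqrt\beta\,\exp\Big(\frac{\tau^2}8-\frac{\tau^2y^2}{2\beta}\Big)\,\phi_{\beta}(y-\beta x)=\rho\,\phi(y-x). \tag{3}$$

Thus independent normal intercepts of variance $\tau^2$, an effect $1+\tau^2$ and a suitable mechanism imitate constant intercepts, an effect 1 and uniform sampling. The mechanism hides the overdispersion that would otherwise reveal $\tau^2$.

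Low-rank intercepts are not independent, and their dependence can be seen on rectangles $(i,j),(i',j),(i',j'),(i,j')$. Heuristically, these four-cycles carry a signal of order at least $\tau^4/r$ against noise of order $D^{-2}$. They should therefore locate $\beta$ to within $r/(D^2\tau^4)$, whereas ignoring the heterogeneity costs $\tau^2$. The two errors agree at $\tau^2=(r/D^2)^{1/3}$.

**Two odds-ratio estimators.** For a function $\varphi$ and $x\in\{0,1\}$, let $[\varphi]_x$ be the matrix with entries

$$\frac{R_{ij}\,1(X_{ij}=x)\,\varphi(Y_{ij})}{\rho\Pr(X_{ij}=x)}.$$

With $\bar\pi=\pi/\rho$, such an entry has mean $\int\varphi(y)\bar\pi(y)\phi(y-\Theta_{ij}-\beta x)\,dy$. Let $I_2=[2a+1,2a+2]$ and $I_1=-I_2$. For $b\in[-a,a]$ and $l=1,2$, define

$$\widehat U_l=[1_{I_l}]_0,\qquad \widehat V_l(b)=[e^{-by}1_{I_l}]_1 .$$

Their means satisfy $U_1\circ V_2(\beta)=U_2\circ V_1(\beta)$, whatever $\pi$ is. The *pooled estimator* $\widehat\beta_{\rm pool}$ minimizes

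$$\big|{\rm av}(\widehat U_1)\,{\rm av}\{\widehat V_2(b)\}-{\rm av}(\widehat U_2)\,{\rm av}\{\widehat V_1(b)\}\big|.$$

The *adjusted estimator* first denoises the four matrices and then uses the identity entry by entry. It is specified in Lemma A.6, and we use it when $r\le\sqrt D$.

**The four-cycle estimator.** When $r>\sqrt D$, choose $\lfloor n/2\rfloor$ rows at random as block 1. The other $n'$ rows form block 2. Let $f(y)$ be the average of $\phi(y-\Theta_{ij})$ over block 1, and put $g_x(y)=\bar\pi(y)f(y-\beta x)$.

Estimate $g_x$ on $[-a-1,a+1]$ by a histogram with $\lceil\sqrt N\rceil$ equal bins. Its height on a bin $I$ is the block 1 average of $[1_I]_x/|I|$. Let $\widehat g_x$ be the maximum of this histogram and a positive constant that is at most $\inf g_x/2$ for all admissible parameters.

Let $\omega_-$ be the probability density on $[-1,0]$ proportional to $\{-y(1+y)\}^5$, and let $\omega_+(y)=\omega_-(y-1)$. On block 2 define

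$$\widehat E_\pm(b)=\Big[\frac{\omega_\pm(y-b)}{\widehat g_1(y)}\Big]_1-\Big[\frac{\omega_\pm(y)}{\widehat g_0(y)}\Big]_0,\qquad \widehat W_\pm(b,b')=\frac{\widehat E_\pm(b)-\widehat E_\pm(b')}{b-b'},$$

with the derivative used when $b=b'$. If $\widehat g_x$ were equal to $g_x$, every entry of $\widehat E_\pm(\beta)$ would have mean zero. Any function of the other entries is then a valid instrument. We use paths of length three, through

$$\Gamma(W_1,W_2,W_3,W_4)=\frac1{(n'm)^2}\sum_{i\ne i'}\sum_{j\ne j'}W_{1,ij}W_{2,i'j}W_{3,i'j'}W_{4,ij'}.$$

Writing $\widehat W_\pm$ for $\widehat W_\pm(b,b')$, set

$$\widehat T(b,b')=\sum_\pm\Gamma\{\widehat E_\pm(b),\widehat W_\pm,\widehat W_\pm,\widehat W_\pm\},\qquad \widehat S(b,b')=\frac{\psi^2}r+\sum_\pm\Gamma(\widehat W_\pm,\widehat W_\pm,\widehat W_\pm,\widehat W_\pm).$$

For a large constant $\Lambda$, let

$$\mathcal C=\{b\in[-a,a]:\ |\widehat T(b,b')|\le\Lambda\psi\,\widehat S(b,b')\ \text{ for all }b'\in[-a,a]\}.$$

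The estimator is a point of $\mathcal C$ nearest to $\widehat\beta_{\rm pool}$, or 0 if $\mathcal C$ is empty. It never estimates $\Theta$.

## 3. Statistical Properties

### 3.1 Additional Notation

Fix $a\ge2$, $\kappa>1$, $q\in(0,1)$ and an integer $s\ge1$. Positive constants $c,C$ may depend on these, on the bounds for $m/n$ and, in the lower bound, on $\epsilon$. Limits are taken as $d\to\infty$, and $O_p$ statements are uniform over the parameter class. Put

$$L=1+\frac{\log r}{\log(2+r^2/D)}.$$

Always $L\le1+\log_2r$. If $r\ge D^{1/2+\epsilon}$, then $L$ is bounded by a constant depending on $\epsilon$.

### 3.2 Conditions

(A1) $\|\Theta\|_{\max}\le a$, ${\rm rank}(\Theta)\le r$, $\|\beta\|_\infty\le a$ and $\|\beta\|_0\le s$.

(A2) $\pi$ is measurable, and $\rho/\kappa\le\pi(y)\le\kappa\rho\le1/2$ for all $y$.

(A3) $m/n$ is bounded away from $0$ and $\infty$, $D\to\infty$, $p\ge s$ and $(\log p)^2=o(N)$.

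Let $\mathcal P$ be the set of triples $(\Theta,\beta,\pi)$ that satisfy (A1) and (A2). Estimators may use $a,\kappa,q,s,\rho$ and $r$. We assume no incoherence, no lower bound on singular values and no smoothness of $\pi$.

### 3.3 Lower and Upper Bounds for $\beta$

**Theorem 1** *Assume (A3) and fix $\epsilon\in(0,1)$. There are constants $r_0,c>0$ with the following property. If $D\ge d^\epsilon$ and $r_0\le r\le\min(m,n,D^{2-\epsilon})$, then for large $d$,*

$$\inf_{\widehat\beta}\sup_{\mathcal P}\Pr\left\{\|\widehat\beta-\beta\|_2\ge c\Big(\sqrt{\frac{\log p}N}+\frac{\psi}{L^2}\Big)\right\}\ge\frac13 .$$

*For $p=1$, the bound also holds for every fixed covariate matrix $X\in\{0,1\}^{n\times m}$.*

The proof is in Appendices A and B. The instances that give the term $\psi/L^2$ have $\beta\to1$ and $\sup_y|\pi(y)/\rho-1|\to0$. Hence the difficulty occurs with a strong covariate and a mechanism that is almost uniform.

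The proof compares two priors that both have rank of order $r$. We first use (3) to exchange the unknown mechanism for an unknown noise variance. The cost of this exchange in total variation is of order $D^2\tau^6/r$, which produces the cube root. We then match moments of the factor strengths.

**Theorem 2** *Assume (A3). There is $c_1>0$ with the following property. If $1\le r\le c_1d$, then for each $\alpha>0$ there are an estimator $\widehat\beta$ and a constant $C_\alpha$ such that, for large $d$,*

$$\sup_{\mathcal P}\Pr\left\{\|\widehat\beta-\beta\|_2>C_\alpha\Big(\sqrt{\frac{\log p}N}+\psi\Big)\right\}\le\alpha .$$

The proof is in Appendices C and D. Where both theorems apply, they match up to constants if $r$ is bounded or $r\ge D^{1/2+\epsilon}$. Otherwise they differ by a factor of order at most $\log^2r$.

When the sampling is not too sparse, rank two is already enough for the lower bound.

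**Proposition 1** *Assume (A3), $r\ge2$ and $D\ge d^{1/3}$. For large $d$, every estimator has error at least $c/D=c\rho^{-1/2}N^{-1/2}$, with probability at least $1/3$, at some point of $\mathcal P$.*

**Remark 1** Suppose that $\pi$ is known. The average of $R_{ij}Y_{ij}(X_{ijk}-q)/\{q(1-q)\pi(Y_{ij})\}$ is then unbiased for $\beta_k$. By Bernstein's inequality, keeping the $s$ averages of largest magnitude gives error $O_p[\{\log(2p)/N\}^{1/2}]$ for every rank. So the term $\psi$ is due entirely to the unknown mechanism.

**Remark 2** Let $\rho$ and $p$ be fixed and $r\asymp d^{\nu}$ with $0<\nu<1$. The minimax rate is $d^{-(1-\nu)}$, up to logarithms, for $\nu\le1/2$. It is of exact order $d^{-(2-\nu)/3}$ for $\nu>1/2$. On $\mathcal P$, the quarter power $(mn)^{-1/4}=d^{-1/2}$ can therefore be improved by a power of $d$ when $\nu<1/2$, and no estimator attains it when $\nu>1/2$.

This is not a formal contradiction of Theorem 1 of Jin, Ma and Jiang (2022). Their bound also contains the terms $d_{\mathbf W}/(mn)$ and $d_{E\mathbf X}/(mn)$, and they assume bounded scores and a sparse covariate matrix. By the last sentence of our Theorem 1, sparsity of the covariate matrix does not remove the barrier.

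## 4. Related work

The pseudo-likelihood of Jin, Ma and Jiang (2022) descends from Tang, Little and Raghunathan (2003) and Zhao and Shao (2015). It is well known in this literature that an unknown mechanism can make normal models unidentifiable; see Miao, Ding and Geng (2016). Identity (3) is an example of that kind. Our question is how much of the ambiguity survives a rank constraint.

Later work on informative missingness has concentrated on the matrix itself. Li et al. (2024) recover it up to shift and scale, A et al. (2025) study minimax optimal completion, and Chen et al. (2026) model the matrix and its missingness pattern jointly. Bücker (2026) studies shadow variables whose relevance vanishes, whereas ours remains strong. For fully observed balanced panels with a bounded number of factors, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) show that weak factors do not prevent the parametric rate for $\beta$. We know of no earlier rank-dependent lower bound for $\beta$ in model (2), and of no earlier occurrence of the rate (1).

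Several of our tools are borrowed.

- Moment-matching priors are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011).
- Cycle counts estimate Schatten norms in Kong and Valiant (2017) and Khetan and Oh (2019). Four-cycles detect latent dimension in Brennan, Bresler and Huang (2021).
- Sportisse, Boyer and Josse (2020) use low-rank dependence for identification under self-masking.
- The odds-ratio equation is of the type of Mantel and Haenszel (1959), and $\mathcal C$ inverts tests in the manner of Anderson and Rubin (1949).

## 5. Conclusion

In the Gaussian model with binary covariates, informative missingness ties the accuracy of $\widehat\beta$ to the rank of the intercept matrix, even when the covariates are randomized. The dependence is linear, up to logarithms, until $r=\sqrt D$, and is a cube root afterwards.

We have not closed the logarithmic gap, and the adjusted estimator uses an exhaustive search. The hard instances have a single active binary covariate, so the lower bound says nothing about subclasses that exclude this case. Logistic responses, growing $s$ and very unbalanced matrices are not treated.

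## Appendix A. Lemmas for Theorem 1

Here $p=1$ and $X$ is fixed. We view the entries $e=(i,j)$ as edges of a complete bipartite graph, and write $x_e=X_e-1/2$ and $o_e=(R_e,R_eY_e)$.

Given real nodes $z_0,\dots,z_{h-1}$, a *label matrix* has entries $\xi_{ij}=z_{u_i+v_j}$, where the $u_i$ and $v_j$ are independent and uniform on $\mathbb Z_h$. Its rank is at most $h$.

**Lemma A.1** *Let $Q=\bigotimes_eQ_e$ be a product probability measure. Let $A_e(o,z)$ and $B_e(o,z)$ be complex functions that have $Q_e$-mean zero for each node $z$, and average zero over the nodes for each $o$. Suppose that $\int|A_e|^2dQ_e\le w$ and $\int|B_e|^2dQ_e\le\lambda^2w$ at every node, where $wd\le c$. Evaluate them at $(o_e,\xi_e)$. Then*

$$\Big\|E_\xi\prod_e(1+A_e)-1\Big\|_{L^2(Q)}\le C(wd)^2,\qquad \Big\|E_\xi\sum_eB_e\prod_{e'\ne e}(1+A_{e'})\Big\|_{L^2(Q)}\le C\lambda(wd)^2 .$$

Proof: Expand each expression as a sum over nonempty edge sets $\mathcal E$. The term for $\mathcal E$ depends only on $(o_e)_{e\in\mathcal E}$ and has mean zero in each of these variables, so the terms are orthogonal. Their norms are at most $w^{|\mathcal E|/2}$ and $\lambda|\mathcal E|w^{|\mathcal E|/2}\le\lambda(4w)^{|\mathcal E|/2}$, respectively.

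Suppose that some $e\in\mathcal E$ has an endpoint of degree one in $\mathcal E$. Then $\xi_e$ is independent of the other labels on $\mathcal E$, and the term vanishes. Every remaining $\mathcal E$ covers $k$ vertices with $4\le k\le|\mathcal E|$. With $V=m+n$, the sum of $(4w)^{|\mathcal E|}$ over these sets is at most

$$\sum_{k=4}^V\binom Vk\sum_{l\ge k}\frac{(4wk^2)^l}{l!}\le2\sum_{k\ge4}(4{\rm e}^2Vw)^k\le C(wd)^4 .\qquad\blacksquare$$

**Lemma A.2** *For each integer $\ell\ge2$ there are probability measures $\nu_0,\nu_1$ on $[0,1]$ whose moments of orders $2,\dots,\ell$ agree and whose means differ by at least $\ell^{-2}$.*

Proof: Markov's polynomial inequality gives $|P'(0)|\le2\ell^2\sup_{[0,1]}|P|$ when $\deg P\le\ell$. Hence the function $u$ has uniform distance at least $1/(2\ell^2)$ from the span of $1,u^2,\dots,u^\ell$. By the Hahn–Banach theorem, some signed measure of total variation one annihilates this span and has first moment at least $1/(2\ell^2)$. Take twice its positive and negative parts. ∎

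**The priors.** Let $J=\lceil8/\epsilon\rceil$. Seymour and Zaslavsky (1984) prove the following. For a probability measure with full support on a path-connected space, the integrals of finitely many continuous integrable functions equal their averages over some finite set. We may therefore fix $h$ nodes whose first $J$ moments are those of $N(0,1)$.

For a small constant $c_2$, on which the constants $C$ below do not depend, put

$$\bar r=\Big\lfloor\frac{r-1}h\Big\rfloor,\qquad t=c_2\min\{1,(D/r^2)^{1/3}\},\qquad\gamma_0^2=\frac tD,\qquad\ell=\lceil3L\rceil .$$

Under prior $\iota\in\{0,1\}$, draw independently for $k\le\bar r$ a label matrix $\xi^k$, a variable $\eta_k\sim\nu_\iota$ and a fair sign. Set $\gamma_k=\pm\gamma_0\sqrt{\eta_k}$ with that sign, and

$$\Delta=\sum_k\gamma_k\xi^k,\qquad\tau^2=\sum_k\gamma_k^2,\qquad\beta=1+\tau^2,\qquad\Theta_e=\Delta_e-\beta/2,$$

$$\pi(y)=\rho\sqrt\beta\exp\Big\{\frac{\tau^2}8-\frac{\tau^2\min(y^2,\log^2d)}{2\beta}\Big\}.$$

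Then $Y_e=\Delta_e+\beta x_e+\varepsilon_e$ and ${\rm rank}(\Theta)\le r$. The assumptions of Theorem 1 give

$$\tau^2\le rt/D=c_2\psi\le d^{-\epsilon^2/3},\qquad\gamma_0^{J+1}\le d^{-4}. \tag{4}$$

Thus $\pi/\rho\to1$ uniformly, and $|\pi(y)/\rho-1|\le C\tau^2(1+y^2)$. By Hoeffding's inequality, $\Pr(|\Delta_e|>1\mid\gamma)\le2e^{-c/\psi}$, which decays faster than any power of $d$. So each prior gives $\mathcal P$ probability $1-o(1)$.

Let $P_\iota$ be the law of $(o_e)$ under prior $\iota$. Let $P_\iota^*$ be its law under the same prior in the auxiliary experiment

$$Y_e=\Delta_e+x_e+\sqrt{1-\tau^2}\,\varepsilon_e,\qquad\pi\equiv\rho .$$

**Lemma A.3** *For $\iota=0,1$, $\|P_\iota-P_\iota^*\|_1\le Cc_2^3+o(1)$.*

Proof: Condition on $\gamma_1,\dots,\gamma_{\bar r}$. Clip each $\Delta_e$ to $[-1,1]$, which changes both laws by $o(1)$. Let $K^1_e$ and $K^0_e$ be the laws of $o_e$ in the true and the auxiliary experiment when the clipped value is $\delta$. Their observed parts have densities

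$$K_e^1(y)=\pi(y)\phi(y-\delta-\beta x_e),\qquad K_e^0(y)=\rho\,\phi_{1-\tau^2}(y-\delta-x_e).$$

Put $\dot K_e=K_e^1-K_e^0$ and $K_e^u=K_e^0+u\dot K_e$ for $u\in[0,1]$. Since $\tau\to0$, we have for $|\delta|\le1$

$$K_e^u(y)\ge c\rho e^{-0.6y^2},\qquad|\partial_\delta K_e^u(y)|\le C\rho e^{-0.4y^2},\qquad|\partial_\delta\dot K_e(y)|\le C\rho\tau^2e^{-0.4y^2}. \tag{5}$$

The atom $\{R_e=0\}$ has $K_e^u$-mass at least $1/2$. The two derivatives at this atom are bounded by $C\rho$ and $C\rho\tau^2$.

Write $\dot K_e=\sum_{k=0}^{\bar r}\dot K_{e,k}$ for the Doob decomposition with respect to $\xi_e^1,\dots,\xi_e^{\bar r}$, where $\dot K_{e,0}=E_\xi\dot K_e$. Then

$$\frac{d}{du}E_\xi\bigotimes_eK_e^u=\sum_{k=0}^{\bar r}E_\xi\sum_e\dot K_{e,k}\otimes\bigotimes_{e'\ne e}K^u_{e'}. \tag{6}$$

*The term $k=0$.* Undo the clipping, and replace $\xi_e^1,\dots,\xi_e^{\bar r}$ one at a time by standard normal variables. Expand the normal noise density to order $J$. Since $J$ moments agree, each replacement changes the density of $Y_e$ by at most $C\gamma_0^{J+1}$ in $L^1$.

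After all replacements, the two observed densities are $\pi(y)\phi_\beta(y-\beta x_e)$ and $\rho\phi(y-x_e)$. By (3) they coincide for $|y|\le\log d$. The tails and the clipping contribute less than any power of $d$. Hence $\|\dot K_{e,0}\|_1=O(d^{-3})$ by (4), and this term of (6) has norm $o(1)$.

*The terms $k\ge1$.* Condition on all label matrices except $\xi^k$. Let $Q_e$ be the average of $K_e^u$ over $\xi_e^k$, and put

$$A_e=K_e^u/Q_e-1,\qquad B_e=\dot K_{e,k}/Q_e .$$

Both have the two centering properties of Lemma A.1. Changing $\xi_e^k$ moves $\delta$ by at most $C\gamma_0$. So (5) gives the remaining hypotheses with $w=C\rho\gamma_0^2$ and $\lambda=\tau^2$. As $wd=Ct$, the term has $L^1$ norm at most $C\tau^2t^2$.

Integrating (6) over $u$ gives the bound $C\bar r\tau^2t^2+o(1)$. By (4), $\bar r\tau^2t^2\le r^2t^3/D\le c_2^3$. ∎

**Lemma A.4** *If $c_2$ is small enough, then $\|P_0^*-P_1^*\|_1\le Cc_2+o(1)$.*

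Proof: Change the law of $\eta_k$ from $\nu_0$ to $\nu_1$ for one $k$ at a time, conditioning on all other components. Subtract the known means and divide by $\sigma=(1-\sum_{l\ne k}\gamma_l^2)^{1/2}\ge2^{-1/2}$. An observed entry then has law $N(\zeta\xi_e,1-\zeta^2)$, where $\zeta=\gamma_k/\sigma$ and $\xi=\xi^k$.

Let $Q$ be the law of the data at $\zeta=0$. By Mehler's formula, the likelihood ratio of one entry is

$$1+R_e\sum_{l\ge1}\zeta^lH_l(\xi_e)H_l(Y_e),$$

where the $H_l$ are the orthonormal Hermite polynomials. They satisfy Cramér's bound $|H_l(z)|\le Ce^{z^2/4}$.

The average $\bar H_l$ of $H_l$ over the nodes is zero for $1\le l\le J$. Replace $H_l(\xi_e)$ by $H_l(\xi_e)-\bar H_l$, and call the resulting factor $1+A_e$. This changes each factor by at most $C\gamma_0^{J+1}$ in $L^1(Q_e)$. By (4), it changes their product by $O(d^{-2})$ in $L^1(Q)$.

The map $F(\zeta)=E_\xi\prod_e(1+A_e)$ is analytic on the complex unit disc, with values in $L^2(Q)$. Lemma A.1, with $w=C\rho|\zeta|^2$, gives

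$$\|F(\zeta)-1\|_{L^2(Q)}\le C(D|\zeta|^2)^2\qquad\text{for }|\zeta|\le\zeta_*=cD^{-1/2}.$$

So the Taylor coefficients of orders 1, 2 and 3 vanish. By Cauchy's estimate, the coefficient of order $l$ has norm at most $C\zeta_*^{-l}$.

Now average over $\zeta$. The random sign removes the odd orders. By Lemma A.2, the orders $4,6,\dots,2\ell$ agree under the two priors. One step therefore costs at most

$$C\sum_{l>\ell}(2\gamma_0^2/\zeta_*^2)^l+O(d^{-2})\le(Ct)^{\ell+1}+O(d^{-2}).$$

For small $c_2$ we have $Ct\le(2+r^2/D)^{-1/3}$, and hence $(Ct)^\ell\le1/r$. Summing over the $\bar r$ steps proves the lemma. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By Lemmas A.3 and A.4, we can choose $c_2$ so that $\|P_0-P_1\|_1\le0.2$ for large $d$. The two error probabilities of any test between $P_0$ and $P_1$ then sum to at least $0.9$.

The prior means of $\beta=1+\gamma_0^2\sum_k\eta_k$ differ by at least $\delta=\bar r\gamma_0^2/\ell^2\ge c\psi/L^2$. By Chebyshev's inequality, $\beta$ is within $\delta/4$ of its prior mean except with probability $4\ell^4/\bar r$. This is below $0.01$ for $r\ge r_0$, because $\ell\le C\log r$.

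Suppose that an estimator had error below $\delta/4$ with probability at least $2/3$ throughout $\mathcal P$. Choosing the nearer prior mean would give a test whose errors sum to at most $2(1/3+0.02)<0.9$. This is a contradiction.

The bounds are uniform in $X$, so the argument also applies to random $X$. For $p>1$, set the other coefficients to zero.

It remains to obtain the term $\sqrt{\log p/N}$ for $p\ge2$. Take $\Theta=0$ and $\pi\equiv\rho$, and let $\beta$ be $c\sqrt{\log p/N}$ times a coordinate vector. Each of these $p$ laws has Kullback–Leibler divergence at most $c^2\log p$ from the law with $\beta=0$. The standard multiple-hypothesis bound (Tsybakov, 2009, Theorem 2.5) gives this term when $c$ is small. The larger of the two lower bounds is at least half their sum. ∎

*Proof of Proposition 1.* Use the construction above with one label matrix, the nodes $\pm1$ and a fixed $\tau^2=\gamma_1^2=c_2/D$. Compare it with the point $\tau=0$. Both lie in $\mathcal P$ for large $d$, and their effects differ by $c_2/D$.

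Let $Q_e$ be the average of $K_e^1$ over $\xi_e$. By (5) and Lemma A.1, the mixture is within $Cc_2^2$ of $\bigotimes Q_e$ in $L^1$.

The densities $\{\phi(y-\tau)+\phi(y+\tau)\}/2$ and $\phi_{1+\tau^2}(y)$ have the same Taylor expansion in $\tau$ through order three. Together with (3), and a direct bound for $|y|>\log d$, this gives

$$|Q_e(y)-\rho\phi(y-x_e)|\le C\rho\tau^4e^{-0.4y^2}.$$

Hence the $\chi^2$ divergences of the $Q_e$ from the laws at $\tau=0$ sum to at most $CN\tau^8=Cc_2^4d/D^3\le Cc_2^4$. For small $c_2$, the testing argument above applies. ∎

## Appendix C. Lemmas for Theorem 2

Here $p=1$. Write $\langle A,B\rangle={\rm av}(A\circ B)$ and $\|A\|^2=\langle A,A\rangle$. Let

$$\bar\theta={\rm av}(\Theta),\qquad\Delta=\Theta-\bar\theta,\qquad\tau=\|\Delta\|.$$

For bounded $\varphi$, the entries of $[\varphi]_x$ are independent, and their magnitudes and second moments are at most $C/\rho$. Note also that $D\le d$ and $N^{-1/2}\le1/D\le\psi$.

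**Lemma A.5** *Let $r\le\sqrt D$. Let $\mathcal F$ be the class of monotone functions on $[-a,a]$ with $|F|\le C$ and $c\le|F'|\le C$. Let $\mathcal M$ consist of the matrices $F(\Theta)$, where $F\in\mathcal F$ acts entrywise and $\Theta$ satisfies (A1). Suppose that $Z$ has mean $M_0\in\mathcal M$ and independent entries whose magnitudes and second moments are at most $C/\rho$. Then some estimator $\widetilde M\in\mathcal M$ satisfies $E\|\widetilde M-M_0\|^4\le C(r/D)^2$.*

Proof: Let $\delta^2=C_1r/D$ with $C_1$ large. Let $\widetilde M$ minimize $\|Z-M\|$ over a maximal $\delta$-separated subset of $\mathcal M$.

We count the points of this subset within distance $(j+1)\delta$ of $M_0$. Cover $\mathcal F$ by $e^{C/\delta}\le e^{Cd}$ uniform balls of radius $\delta/4$ centered in $\mathcal F$. Take two of the points whose functions lie in the same ball. Since the center is bi-Lipschitz, $c\delta\le\|\Theta-\Theta'\|\le Cj\delta$, and $\Theta-\Theta'$ has rank at most $2r$. Matrices of rank at most $k$ and norm one have an $\eta$-net of size $(9/\eta)^{(m+n+1)k}$ (Candès and Plan, 2011, Lemma 3.1). So the count is at most $(Cj)^{Crd}$.

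Let $M_*$ be a point of the subset within $\delta$ of $M_0$. For $j\ge2$, a point $M$ with $j\delta\le\|M-M_0\|<(j+1)\delta$ can be selected only if

$$2\langle Z-M_0,M-M_*\rangle\ge(j^2-1)\delta^2 .$$

The summands on the left are bounded by $C/N$, and their total variance is at most $Cj^2\delta^2/N$. Bernstein's inequality bounds the probability by $\exp(-cC_1j^2rd)$. A union bound completes the proof. ∎

**Lemma A.6** *For every $r$, $|\widehat\beta_{\rm pool}-\beta|\le C\tau^2+O_p(N^{-1/2})$. If $r\le\sqrt D$, there is an estimator with error $O_p(r/D)$.*

Proof: At an entry with $\Theta_{ij}=\theta$, the matrix $U_1\circ V_2(b)-U_2\circ V_1(b)$ equals

$$e^{-\beta\theta-\beta^2/2}\int_{I_1}\int_{I_2}\bar\pi(y)\bar\pi(y')\phi(y-\theta)\phi(y'-\theta)\{e^{(\beta-b)y'}-e^{(\beta-b)y}\}\,dy'\,dy. \tag{7}$$

This is $\beta-b$ times a number in $[c,C]$. Also $U_l$ and $V_l(b)$ belong to $\mathcal M$, because $y-\theta-\beta x$ has constant sign and magnitude at least one on each $I_l$.

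The Lipschitz property gives $|\langle U,V\rangle-{\rm av}(U){\rm av}(V)|\le C\tau^2$ for any two of these matrices. The empirical averages and their derivatives in $b$ have standard deviation $O(N^{-1/2})$. We use the inequality

$$\sup_b|F(b)|\le|F(0)|+\int_{-a}^a|F'(b)|\,db. \tag{8}$$

It shows that the averages have error $O_p(N^{-1/2})$ uniformly in $b$. With (7), this proves the first claim.

For the adjusted estimator, draw a matrix $\chi$ of independent Bernoulli$(1/2)$ variables. Apply Lemma A.5 to $2\chi\circ\widehat U_l$ and $2\chi\circ\widehat V_l(b)$, obtaining $\widetilde U_l$ and $\widetilde V_l(b)$. For each of the two pairs $(U,V)$ in (7), estimate $\langle1-\chi,U\circ V\rangle$ by

$$\langle1-\chi,\ \widetilde U\circ\widehat V+\widehat U\circ\widetilde V-\widetilde U\circ\widetilde V\rangle .$$

Condition on $\chi$ and on the data at entries with $\chi_{ij}=1$. The bias is at most $\|\widetilde U-U\|\,\|\widetilde V-V\|$, and the variance is at most $C/N$. Taking the difference of the two estimates gives, for each $b$, an estimate of

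$$\langle1-\chi,\ U_1\circ V_2(b)-U_2\circ V_1(b)\rangle$$

with mean squared error at most $C(r/D)^2$.

With probability tending to one, ${\rm av}(1-\chi)\ge1/4$. By (7), the magnitude of this target is then of exact order $|b-\beta|$. Minimize the magnitude of its estimate over a grid of mesh $r/D$. Apply Chebyshev's inequality at each grid point. For large $k_0$, the error exceeds $k_0r/D$ with probability at most $C\sum_{k\ge k_0}k^{-2}+o(1)$. ∎

For the rest of this appendix, assume $r>\sqrt D$ and $\psi\le1$. Then

$$\psi^3=r/D^2,\qquad\psi\ge D^{-1/2}.$$

For a matrix on block 2, define the normalized Schatten 4-norm by $\|W\|_\square^4={\rm tr}\{(WW^{\rm T})^2\}/(n'm)^2$. We use three standard facts.

- $\|W\|_\square\le\|W\|$.
- The row means of $W$ have root mean square at most $\|W\|_\square$, and so do the column means.
- $\langle W,B\rangle\le{\rm rank}(B)^{1/4}\|W\|_\square\|B\|$, by Hölder's inequality for Schatten norms.

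**Lemma A.7** *Let $\widehat W_k=W_k+Z_k$ for $k=1,\dots,4$, where $\|W_k\|_{\max}\le C$. Suppose that the vectors $(Z_{1,e},\dots,Z_{4,e})$ are centered and independent over the entries $e$, with variances at most $C/\rho$. Let $w_1\ge\dots\ge w_4$ be the ordered values of $\|W_k\|_\square$. Then*

$$\Gamma(\widehat W_1,\dots,\widehat W_4)-\Gamma(W_1,\dots,W_4)=\Gamma_{\rm I}+\Gamma_{\rm II},$$

*where both parts are linear in each pair $(W_k,Z_k)$, and*

$$\|\Gamma_{\rm I}\|_{L^2}\le CD^{-2},\qquad\|\Gamma_{\rm II}\|_{L^2}\le C(D^{-3/2}w_1w_2+D^{-1}w_1w_2w_3).$$

Proof: Expand by multilinearity. The four entries of a cycle are distinct. So a term with $k$ noise factors has second moment at most $C\rho^{-k}$ times the sum of its squared coefficients.

If $k\ge3$, or if $k=2$ and the noise factors are on opposite edges, there are $O(d^4)$ coefficients of size $O(d^{-4})$. The $L^2$ norm is at most $C\rho^{-2}d^{-2}=CD^{-2}$.

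If $k=2$ and the noise factors are adjacent, a typical coefficient is $(n'm)^{-2}\{(W_4W_3^{\rm T})_{ii'}+O(1)\}$, indexed by $(i,i',j)$. If $k=1$, a typical coefficient is $(n'm)^{-2}\{(W_4W_3^{\rm T}W_2)_{ij}+O(d)\}$. The remainders come from the excluded coinciding indices, and they contribute $O(D^{-2})$.

Let $\Gamma_{\rm II}$ collect the matrix products in these two cases, and let $\Gamma_{\rm I}$ collect everything else. The products have Frobenius norms at most $Cd^2w_1w_2$ and $Cd^3w_1w_2w_3$. They therefore contribute at most $C\rho^{-1}d^{-3/2}w_1w_2$ and $C\rho^{-1/2}d^{-1}w_1w_2w_3$. Since $\rho\le1$, the claim follows. ∎

Condition on the row split and on the data in block 1. Let $E_\pm$ and $W_\pm(b)$ be the conditional means of $\widehat E_\pm(\beta)$ and $\widehat W_\pm(\beta,b)$. Put

$$\sigma^2=\tau^2+\psi,\qquad w(b)^4=\psi^2/r+\|W_+(b)\|_\square^4+\|W_-(b)\|_\square^4 .$$

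In particular, $\psi w^4\ge D^{-2}$ and $w\ge D^{-1/2}$.

**Lemma A.8** *We have $\|E_\pm\|_{\max}=O_p(1/D)$. Moreover, with probability tending to one, $\|E_\pm\|_{\max}\le CD^{-1/2}$ and the following hold for all $b$.*

*(i) $w\le C\sigma$, $\ \|\partial_bW_\pm\|_\square\le C\sigma$ and $|w'|\le C\sigma$.*

*(ii) $w^4\ge c\sigma^4/r$.*

*(iii) $0\le\|W_\pm\|_\square^4-\Gamma(W_\pm,W_\pm,W_\pm,W_\pm)\le C\sqrt{r/d}\;w^4$.*

Proof: *The histogram error.* Let $G(y,\theta)=\phi(y-\theta)/f(y)$. The conditional mean of an entry of $[\varphi/\widehat g_x]_x$ is

$$\int\varphi(y)\,G(y-\beta x,\Theta_{ij})\,\frac{g_x(y)}{\widehat g_x(y)}\,dy .$$

Define $\mathcal D_x(y)=\int_{-a-1}^y(g_x/\widehat g_x-1)$ and $\epsilon_0=\sum_x\int_{-a-1}^{a+1}|\mathcal D_x|$. The windows $\omega_\pm$ have three bounded derivatives. By integration by parts, replacing $\widehat g_x$ by $g_x$ changes each entry of $E_\pm$, $W_\pm$ and $\partial_bW_\pm$ by at most $C\epsilon_0$.

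On a bin $I$, let $\eta_I$ be the relative deviation of the untruncated histogram from its mean. Then

$$\int_I(g_x/\widehat g_x-1)=|I|\{-\eta_I+O(\eta_I^2)\}.$$

This remains true when the truncation is active, because then $\eta_I\le-1/2$. We have $E\eta_I^2\le C/(N|I|)\le CN^{-1/2}$. Each partial sum $\sum_I|I|\eta_I$ is a centered average of some $[\varphi]_x$ with bounded $\varphi$, so its standard deviation is $O(N^{-1/2})$. An incomplete bin contributes $O(N^{-1/2})$.

Thus $E\epsilon_0\le CN^{-1/2}\le C/D$. Since $E_\pm=0$ when $\widehat g_x=g_x$, the claims about $E_\pm$ follow. We may also assume that $\epsilon_0\le D^{-1/2}\le\min(w,\sigma^2)$.

*The row split.* In either block, the averages of $\Delta$ and $\Delta\circ\Delta$ deviate from $0$ and $\tau^2$ by $O_p(\tau/\sqrt n)$. This is $o_p(\sigma^2)$, because $\sigma^2\ge2\tau\sqrt\psi$ and $n\psi\to\infty$. Two conclusions hold with probability tending to one. First, the variance $\tau_2^2$ of the entries of $\Theta$ in block 2 satisfies

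$$\tau_2^2+\psi\ge\sigma^2/2. \tag{9}$$

Second, Taylor's formula gives $f^{(k)}(y)=\phi^{(k)}(y-\bar\theta)+O(\sigma^2)$ for $k\le2$.

*Entrywise bounds.* With $g_x$ in place of $\widehat g_x$, the entries of $W_\pm(b)$ are $W_\pm^\circ(\Theta_{ij})$, where

$$W_\pm^\circ(\theta)=\int\lambda_\pm(y)\,\partial_yG(y,\theta)\,dy,\qquad\lambda_\pm(y)=\int_0^1\omega_\pm\{y-u(b-\beta)\}\,du .$$

Let $G_0=\exp\{(y-\bar\theta)\Delta_{ij}-\Delta_{ij}^2/2\}$. On bounded sets, $G(y,\Theta_{ij})-G_0$ and its first two derivatives in $y$ are $O(\sigma^2)$. Also $\partial_yG_0=\Delta_{ij}G_0$, and shifting $y$ by one multiplies $G_0$ by $e^{\Delta_{ij}}$. Since $\Delta_{ij}(e^{\Delta_{ij}}-1)\ge c\Delta_{ij}^2$, we obtain

$$|W_{\pm,ij}|+|\partial_bW_{\pm,ij}|\le C(|\Delta_{ij}|+\sigma^2),\qquad W_{+,ij}-W_{-,ij}\ge c\Delta_{ij}^2-C\sigma^2. \tag{10}$$

The first inequality gives (i).

*Proof of (ii).* The density $\lambda_+$ is the convolution of a log-concave density with a uniform law, so it is unimodal. Let $y_0$ be a mode, and put $\Phi(\theta)=W_+^\circ(\theta)/\phi(y_0-\theta)$. Integrating by parts and differentiating in $\theta$ gives, for $|\theta|\le a$,

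$$\Phi'(\theta)=\int\{-\lambda_+'(y)\}(y-y_0)\frac{\phi(y-\theta)}{\phi(y_0-\theta)f(y)}\,dy\ge c\int\{-\lambda_+'(y)\}(y-y_0)\,dy=c .$$

Let $\theta_*$ minimize $|\Phi|$ on $[-a,a]$. Then $(\theta-\theta_*)W_+^\circ(\theta)\ge c(\theta-\theta_*)^2$ on this interval. The matrix $\Theta-\theta_*$ has rank at most $r+1$, and its norm on block 2 is at least $\tau_2$. Hölder's inequality yields $\|W_+^\circ(\Theta)\|_\square\ge c\tau_2r^{-1/4}$.

Since $\epsilon_0\le w$, it follows that $\tau_2^4/r\le Cw^4$. Together with $\psi^2/r\le w^4$ and (9), this proves (ii).

*Proof of (iii).* The difference is the sum over index tuples with $i=i'$ or $j=j'$, and each summand is a product of two squares. The tuples with $i=i'$ contribute $1/n'$ times the mean square of the row means of $W_\pm\circ W_\pm$. By (10),

$$W_{\pm,ij}^2\le C(W_{+,ij}-W_{-,ij})+C\sigma^2 .$$

So these row means have root mean square at most $C(w+\sigma^2)$. The same holds for columns, and the difference is at most $C(w^2+\sigma^4)/d$.

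By (ii), $\sigma^4/d\le C(r/d)w^4$. Also $w^4\ge\psi^2/r\ge1/(dr)$, so $w^2/d\le\sqrt{r/d}\,w^4$. ∎

**Lemma A.9** *If $r\le c_1d$ with $c_1$ small enough, then*

$$\sup_b\frac{|\widehat T(\beta,b)|}{w(b)^4}=O_p(\psi),\qquad\sup_b\Big|\frac{\widehat S(\beta,b)}{w(b)^4}-1\Big|\le\frac14+O_p(\psi).$$

Proof: Work conditionally, on the event of Lemma A.8. Since $1/D=\psi^{3/2}/\sqrt r$ and $\sqrt\psi\le\sigma$, part (ii) gives

$$\sigma/D\le\psi\sigma^2/\sqrt r\le C\psi w^2. \tag{11}$$

By (iii), the conditional mean of $\widehat S(\beta,b)$ lies in $[3w^4/4,\,w^4]$. For $\widehat T(\beta,b)$, apply Hölder's inequality to the unrestricted sum and bound the coinciding indices directly. Its conditional mean has magnitude at most

$$C\max_\pm\|E_\pm\|_{\max}\,(w^3+1/d)=O_p(1)\,(w^3/D+D^{-2})=O_p(\psi)\,w^4 .$$

The last step uses (i) and (11).

Apply Lemma A.7 to each form $\Gamma$ in $\widehat T$ and $\widehat S$, and to its derivative in $b$. Differentiation replaces one argument by $\partial_b\widehat W_\pm$, which also meets the hypotheses of that lemma. By (8), $\sup_b|\Gamma_{\rm I}|=O_p(D^{-2})$, and $D^{-2}\le\psi w^4$.

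For the other part, (i) and $w\ge D^{-1/2}$ give

$$\|\Gamma_{\rm II}\|_{L^2}\le Cw^3/D,\qquad\|\partial_b\Gamma_{\rm II}\|_{L^2}\le C\sigma w^2/D .$$

As $|w'|\le C\sigma$, both $\Gamma_{\rm II}/w^4$ and its derivative have $L^2$ norm at most $C\sigma/(Dw^2)$. By (11), this is at most $C\psi$. Another application of (8) completes the proof. ∎

## Appendix D. Proof of Theorem 2

*One covariate.* If $r\le\sqrt D$, Lemma A.6 proves the theorem. Let $r>\sqrt D$. We may assume that $\psi$ is below a small constant depending on $\alpha$, since otherwise the estimator 0 suffices.

Choose $\Lambda$ large, depending on $\alpha$. By Lemma A.9, with probability at least $1-\alpha/2$,

$$\beta\in\mathcal C\qquad\text{and}\qquad\widehat S(\beta,b)\ge w(b)^4/2\ge c\sigma^4/r\quad\text{for all }b .$$

Let $C_2$ be a large constant, and consider two cases on this event.

If $\tau^2\le C_2\psi$, then $|\widehat\beta-\beta|\le2|\widehat\beta_{\rm pool}-\beta|$. This is $O_p(\psi)$ by Lemma A.6.

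If $\tau^2>C_2\psi$, then $\widehat S(\beta,b)\ge2\psi^2/r$ for all $b$. Both $\widehat W_\pm$ and $\widehat S$ are symmetric in their two arguments, and

$$\widehat T(b,\beta)-\widehat T(\beta,b)=(b-\beta)\{\widehat S(\beta,b)-\psi^2/r\}.$$

For $b\in\mathcal C$, the left side has magnitude at most $2\Lambda\psi\widehat S(\beta,b)$. Hence every point of $\mathcal C$ is within $4\Lambda\psi$ of $\beta$.

*Many covariates.* Put $\lambda=\{\log(2p)/N\}^{1/2}$ and $I=[(s+1)a+1,(s+1)a+2]$. On the first half of the rows, compute

$$Z_k={\rm av}\{\rho^{-1}R_{ij}1(Y_{ij}\in I)(X_{ijk}-q)\},\qquad k\le p .$$

The function $\eta\mapsto\int_I\bar\pi(y)\phi(y-\eta)\,dy$ has derivative in $[c,C]$ for $|\eta|\le(s+1)a$. Thus $c|\beta_k|\le|EZ_k|\le C|\beta_k|$. Bernstein's inequality gives $\max_k|Z_k-EZ_k|\le C_\alpha\lambda$ with probability at least $1-\alpha/4$.

Let $\mathcal S$ index the $s$ largest values of $|Z_k|$. If an active coordinate is omitted, then $\mathcal S$ contains an inactive one. On the above event, therefore, $|\beta_k|\le C_\alpha\lambda$ for all $k\notin\mathcal S$, after enlarging $C_\alpha$. Estimate these coefficients by zero.

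On the remaining rows, discard the covariates outside $\mathcal S$. Their contribution to $Y_{ij}$ is a constant of size $O(\lambda)$ plus an independent centered variable bounded by $O(\lambda)$. Absorb the constant into $\Theta$, which then has rank at most $r+1$ and entries bounded by $a+1$.

Adding the centered variable to $\varepsilon_{ij}$ gives a law at $\chi^2$ divergence $O(\lambda^4)$ from $N(0,1)$. By (A2), the divergence for the data at one entry is $O(\rho\lambda^4)$. Since $N\lambda^4\to0$ by (A3), ignoring this variable changes the joint law by $o(1)$ in total variation.

Finally, fix $k\in\mathcal S$. Treat an entry as missing unless all the other covariates in $\mathcal S$ are zero there, and then discard those covariates. The resulting data follow (2) with one covariate, effect $\beta_k$ and mechanism $(1-q)^{s-1}\pi$. These changes alter $\psi$ only by a constant factor. Apply the one-covariate result at level $\alpha/(2s)$ to each $k\in\mathcal S$, decreasing $c_1$ if necessary. Since $\lambda\le\sqrt{\log p/N}+\psi$, the theorem follows. ∎
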